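# The Price of Nonlinearity in Online Control of Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much utility must be given up to control the empirical Conditional Value-at-Risk (CVaR) on every data sequence. Suppose the empirical $\operatorname{CVaR}_\beta$ of $T$ losses may exceed its target $\alpha$ by at most $\varepsilon$. On i.i.d. data, compare the controller's average utility with that of the best policy whose CVaR is at most $\alpha$. We prove that the minimax shortfall is of order $(\varepsilon T)^{-1/2}$, up to a logarithmic factor, for $1/T\le\varepsilon\lesssim T^{-1/3}$. Thus the $O(1/T)$ tolerance familiar from average-risk control costs a constant amount of utility per round, and the $O(T^{-1/2})$ tolerance of Chen et al. (2026) costs $T^{-1/4}$. If the horizon is unknown, the optimal shortfall under any tolerance $t^{-a}$ with $0<a<1$ is of order $1/\log T$. Under distribution shift, the price becomes a constant reduction in the usable risk level, which we compute exactly. All lower bounds hold for a monotone filter with three settings and full feedback.

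## 1 Introduction

Content filters and portfolios are often run under a limit on their worst outcomes. A standard limit requires $\operatorname{CVaR}_\beta$, the mean of the largest $1-\beta$ fraction of the losses, to stay below a target $\alpha$.

Chen, Shen, Deng and Lei (2026) showed that this limit can be enforced online without distributional assumptions. Their procedure keeps the empirical CVaR below $\alpha+O(T^{-1/2})$ on every sequence. The corresponding rate for the average loss is $O(1/T)$, and they call the difference the price of nonlinearity.

Safety alone cannot have a price, because a controller that always abstains has zero risk. Matching the target says little either, since a suitable alternation between abstention and the worst action has CVaR $\alpha$. The question is how much *utility* a safe controller loses against the best policy that obeys the same limit. For the average loss, one can have zero violation and lose only $\widetilde O(T^{-1/2})$ per round. In this work, we answer the question for CVaR.

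The answer is different because a CVaR limit is a *union* of linear constraints, one for each Rockafellar–Uryasev (RU) threshold $c\in[0,\alpha]$. Losses that meet the limit under different thresholds may violate it when pooled, so changing the threshold after $t$ rounds can cost order $t$ in utility. Moreover, feasibility at a threshold near $\alpha$ depends on rare events. A controller may therefore have to commit before it can learn which threshold is right.

**Contributions.**

- We find the minimax trade-off between the tolerance $\varepsilon$ and the utility shortfall. The shortfall is $\widetilde\Theta((\varepsilon T)^{-1/2})$, so the effective sample size is the violation budget $\varepsilon T$ (Theorem 2.2).
- We show that without knowledge of the horizon the optimal rate is $1/\log T$. It is attained by refitting $O(\log\log T)$ times, at random times, and always choosing the largest near-optimal threshold (Theorem 2.3).
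- We find the exact frontier between efficiency on stationary data and efficiency under shift. Any safe controller that is fully efficient on stationary data has linear regret after a single shift, against an action of arbitrarily small CVaR (Theorem 3.1).

| Tolerance | Shortfall, known horizon | Shortfall, unknown horizon |
|---|---|---|
| $O(1/T)$ | $\Theta(1)$ | $\Theta(1)$ |
| $T^{-1/2}$ | $\widetilde\Theta(T^{-1/4})$ | $\Theta(1/\log T)$ |
| $T^{-a}$, $\frac13<a<1$ | $\widetilde\Theta(T^{-(1-a)/2})$ | $\Theta(1/\log T)$ |

### 1.1 Related Work

**Online risk control.** Gibbs and Candès (2021) and Lekeufack et al. (2024) control average losses on arbitrary sequences. Angelopoulos et al. (2024) and Srinivas (2026) add efficiency guarantees for coverage. Chen et al. (2026) treat CVaR but do not model utility. Their lower bound concerns the regret of their inner threshold learner.

**Control with a utility.** The closest work is Yeh et al. (2026). They combine CVaR control with sublinear adversarial regret against decisions whose loss is at most $\alpha$ in all but $o(T)$ rounds. That benchmark excludes every action that exceeds $\alpha$ with fixed positive probability, however small its CVaR. Our i.i.d. benchmark contains all CVaR-feasible policies. On arbitrary sequences, the benchmark must be restricted even for linear constraints (Mannor et al., 2009).

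**Nonlinear risk and mixtures.** Weber (2006) showed that CVaR limits are not preserved by mixing distributions. Feldman et al. (2026) use this to characterize the risks that batch conformal calibration can control. Our lower bounds use the same contrast between a constant loss and a rare large loss. For mean–variance objectives, Even-Dar et al. (2006) rule out sublinear adversarial regret. Sani et al. (2012) and Vakili and Zhao (2016) identify the cost of switching in stochastic bandits and obtain regret of order $T^{2/3}$. That rate is the analogue of the endpoint $\varepsilon\asymp T^{-1/3}$ of our trade-off.

**Techniques.** We borrow explore-then-commit from Sani et al. (2012) and the safe fallback from Wu et al. (2016). Doubly exponential epochs appear in Besson and Kaufmann (2018), and random offsets are standard in online search (Kao et al., 1996). Section 3 uses a fixed RU threshold, as in Yeh et al. (2025), and a virtual queue, as in Yu et al. (2017).

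## 2 CVaR Control by Threshold Commitment

Section 2.1 defines the problem, and Section 2.2 reduces safety to a budget check. Section 2.3 gives the algorithm and the main bounds. Sections 2.4 and 2.5 analyze the algorithm's two levels. All proofs are in the appendix.

### 2.1 Setting

Fix $\alpha,\beta\in(0,1)$ and write $p=1-\beta$. In round $t$, the controller picks an action $\lambda_t\in\Lambda=\{0,\dots,K-1\}$, possibly at random, where $K\ge2$. Nature then reveals a loss function $R_t:\Lambda\to[0,1]$ and a utility function $u_t:\Lambda\to[-1,1]$. Action $0$ is *abstention*, with $R_t(0)=u_t(0)=0$.

This is the protocol of Chen et al. (2026), with a utility added and the parameter placed on a grid. Abstention corresponds to their $\lambda<\lambda_{\min}$.

Let $S_t(c)=\sum_{\tau\le t}(R_\tau(\lambda_\tau)-c)_+$. Following Rockafellar and Uryasev (2000), the empirical CVaR is
$$\widehat{\operatorname{CVaR}}_t=\min_{c\in[0,1]}\Big\{c+\frac{S_t(c)}{pt}\Big\}.\tag{1}$$
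A controller has *tolerance* $\varepsilon_t$ at time $t$ if $\widehat{\operatorname{CVaR}}_t\le\alpha+\varepsilon_t$ almost surely against every adaptive Nature.

We first measure efficiency when the pairs $(R_t,u_t)$ are i.i.d. from an arbitrary law $P$. A *policy* is a distribution $\pi$ on $\Lambda$. With $\lambda\sim\pi$ independent of $(R,u)\sim P$, put
$$U(\pi)=\mathbb E\,u(\lambda),\qquad h_c(\pi)=\mathbb E\,(R(\lambda)-c)_+ .$$
The best utility of a policy whose CVaR is at most $\alpha$ is
$$V=V_\alpha(P)=\max\{U(\pi):\ h_c(\pi)\le p(\alpha-c)\text{ for some }c\in[0,\alpha]\}\in[0,1].\tag{2}$$
The worst-case *shortfall* of a controller is
$$\operatorname{Gap}_T=\sup_P\ \mathbb E\Big(V_\alpha(P)-\frac1T\sum_{t=1}^Tu_t(\lambda_t)\Big)_+ .\tag{3}$$

### 2.2 Bounding CVaR by a Budget

Call round $t$ *affordable* if some $c\in[0,\alpha]$ satisfies
$$S_{t-1}(c)+1\le pt(\alpha-c+\varepsilon_t).\tag{4}$$

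**Proposition 2.1.** *Let $t\varepsilon_t$ be nonnegative and nondecreasing. A controller that abstains in every unaffordable round has tolerance $\varepsilon_t$ at every time $t$.*

It remains to choose good policies for which few rounds are unaffordable.

### 2.3 Algorithm and Optimal Bounds

Write $\widehat U$ and $\widehat h_c$ for the versions of $U$ and $h_c$ under the empirical law of the functions observed so far.

> **Algorithm 1: Threshold Commitment**
>
> **Input:** $\alpha$, $\beta$, tolerances $\varepsilon_t$, a set of refit times, and accuracies $(\eta,\delta)$ for each refit time.
>
> Initialize $\hat\pi$ to abstention. For $t=1,2,\dots$:
>
> 1. **Outer-level update.** If round $t$ is affordable, draw $\lambda_t\sim\hat\pi$. Otherwise abstain.
> 2. **Feedback.** Observe $R_t$ and $u_t$.
> 3. **Inner-level update.** If $t$ is a refit time, form
> $$\widehat{\mathcal F}=\{(c,\pi):\ c\in[0,\alpha],\ \widehat h_c(\pi)\le(1+3\eta)p(\alpha-c)+3\delta\},\qquad M=\max_{\widehat{\mathcal F}}\widehat U(\pi).$$
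> Among the pairs in $\widehat{\mathcal F}$ with $\widehat U(\pi)\ge M-20\eta$, let $(\hat c,\hat\pi)$ be one with the largest $c$.

**Theorem 2.2 (Known horizon).** *There are constants $C,\kappa_0>0$, depending only on $\alpha$ and $\beta$, with the following properties.*

*(a) If $1/T\le\varepsilon\le T^{-1/3}$, then Algorithm 1 with at most one refit has tolerance $\varepsilon$ in every round, and*
$$\operatorname{Gap}_T\le C\sqrt{\frac{\ln(2K\varepsilon T)}{\varepsilon T}}.$$

*(b) If $K\ge3$ and $1/T\le\varepsilon\le\kappa_0T^{-1/3}$, then every controller with tolerance $\varepsilon$ at time $T$ has*
$$\operatorname{Gap}_T\ge\frac{\kappa_0}{\sqrt{\varepsilon T}}.$$
*This holds even if the positive part in (3) is removed.*

The procedure of Chen et al. (2026) does not use the horizon. For such controllers the price is much higher.

**Theorem 2.3 (Unknown horizon).** *Let $0<a<1$.*

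*(a) With a random refit schedule that does not depend on $T$, Algorithm 1 has tolerance $t^{-a}$ at every time $t$, and*
$$\limsup_{T\to\infty}\ \operatorname{Gap}_T\ln T\le\frac{48}{(1-\beta)(1-a)}.$$

*(b) If $K\ge3$, then every controller with tolerance $O(t^{-a})$ at all times $t$ has*
$$\limsup_{T\to\infty}\ \operatorname{Gap}_T\ln T\ge\frac{\kappa_1}{\ln(1/a)},$$
*where $\kappa_1>0$ depends only on $\alpha$ and $\beta$.*

**Remark 2.4 (Price of nonlinearity).** By Theorem 2.2, for fixed $K\ge3$ the shortfall can vanish if and only if $\varepsilon T\to\infty$. This is the sense in which the $O(1/T)$ rate is unavailable for CVaR. By Theorem 2.3, no algorithm with the safety guarantee of Chen et al. (2026) has polynomially small shortfall at all horizons.

**Remark 2.5 (The hard instances).** The lower bounds use three actions with increasing losses and known, increasing utilities. Action $2$ has loss $1$. In the notation of Chen et al. (2026), the actions correspond to $\lambda$ below, inside and above $[\lambda_{\min},\lambda_{\max}]$.

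One of the benchmark policies is randomized. It can be added as a fourth action, which a controller could already simulate. The bounds then hold against the best fixed action, though the losses are no longer monotone.

### 2.4 Choosing the Threshold via Inner-level Updates

Define the set of nearly feasible pairs
$$\mathcal F(\eta,\delta)=\{(c,\pi):\ c\in[0,\alpha],\ h_c(\pi)\le(1+\eta)p(\alpha-c)+\delta\}.$$
The two errors have different costs. The relative error $\eta$ is paid in utility, by abstaining, and the additive error $\delta$ is paid in tolerance. A sample of size $n$ allows $\eta\delta\approx1/n$. Taking $n=\eta T$ and $\delta\approx\varepsilon$ gives the rate in Theorem 2.2.

**Lemma 2.6.** *Consider a refit at time $n$ on i.i.d. data, with $0<\eta\le1/8$ and $\delta>0$. Outside an event of probability at most*
$$(4K/\eta)\,e^{-n\eta\delta/22}+2Ke^{-n\eta^2/2},\tag{5}$$
*all $c\in[0,1]$ and all $\pi$ satisfy*
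$$|\widehat h_c(\pi)-h_c(\pi)|\le\eta h_c(\pi)+\delta,\qquad|\widehat U(\pi)-U(\pi)|\le\eta.\tag{6}$$
*When (6) holds:*

1. *$(\hat c,\hat\pi)\in\mathcal F(8\eta,8\delta)$ and $U(\hat\pi)\ge V-22\eta$.*
2. *For every $(c',\pi')\in\mathcal F(\eta,\delta)$ with $U(\pi')\ge V-\eta$,*
$$h_{c'}(\hat\pi)\le3(\alpha-c')+3\delta/\eta .$$

Part 2 is the reason for choosing the largest threshold. A later and more accurate refit may select a threshold $c'$ very close to $\alpha$, at which the budget in (4) grows very slowly. Part 2 says that the losses incurred now use a correspondingly small part of that budget.

### 2.5 Bounding Abstentions via Outer-level Updates

**Lemma 2.7.** *Let the data be i.i.d., let $0<\eta\le1/8$, and condition on the refit schedule and the first $n$ rounds. Suppose the policy $\pi$ is in force in rounds $n+1,\dots,T$, with $(c,\pi)\in\mathcal F(8\eta,8\delta)$ and $U(\pi)\ge V-22\eta$. Suppose also that some $D$ satisfies*
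$$S_n(c)\le6(\alpha-c)n+D,\qquad D+16\delta t+1+\frac{\ln(1/\eta)}{\eta}\le pt\varepsilon_t\quad(n<t\le T).\tag{7}$$
*Then the conditional expectation of the shortfall in (3) is at most*
$$\frac{8n}{pT}+33\eta+T^{-1/2}.$$

The bound does not depend on the margin $\alpha-c$, which may be zero. This is why the theorems need no regularity assumption on $P$.

## 3 Control under Distribution Shift

Now let Nature choose a law $P_t$ based on the past, and draw $(R_t,u_t)\sim P_t$ independently of the controller's current randomization. A sequence of policies $\pi_t$, each determined by the past, is *$\alpha_2$-safe* if the loss of $\pi_t$ has CVaR at most $\alpha_2$ under $P_t$ in every round.

For levels $0<\alpha_2\le\alpha_1\le\alpha$, we ask for controllers, one for each horizon $T$, with three properties.

- **Safety.** The tolerance at time $T$ is $o(1)$.
- **Stationary efficiency.** On i.i.d. data from any $P$, the expected average utility is at least $V_{\alpha_1}(P)-o(1)$.
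- **Efficiency under shift.** Uniformly over Nature's strategies, the expected average utility is at least that of every fixed $\alpha_2$-safe policy, minus $o(1)$.

**Theorem 3.1.** *For $K\ge3$, such controllers exist if and only if*
$$\frac{\alpha_1(1-\alpha_2)+\beta\alpha_2}{1-(1-\beta)\alpha_2}\le\alpha.\tag{8}$$
*If (8) holds and $T$ is large, one can have zero tolerance in every round, with both utility errors $\widetilde O(T^{-1/3})$. The last property then extends to $\alpha_2$-safe sequences that change at most $T^{1/3}$ times.*

For small risk levels, (8) is approximately $\alpha_1+\beta\alpha_2\le\alpha$. Full stationary efficiency, $\alpha_1=\alpha$, is incompatible with every $\alpha_2>0$. At the other end, $\alpha_1=\alpha_2$ requires shrinking the level by a factor of about $1+\beta$. For example, the toxicity experiment of Chen et al. (2026) uses $\alpha=0.1$ and $\beta=0.85$, for which the largest common level is about $0.055$.

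## 4 Discussion and Extensions

### 4.1 Distributions with a Margin

Suppose an optimal policy is feasible with a threshold $c\le\alpha-m$, where $m\in[1/T,\alpha)$ is known. Set $\varepsilon=m^{2/3}T^{-1/3}$. Abstaining with probability $\varepsilon/m$ makes that policy feasible at level $\alpha-\varepsilon$. Theorem 2.2(a), applied with target $\alpha-\varepsilon$, then gives zero tolerance and shortfall $\widetilde O((mT)^{-1/3})$.

The benchmark policies in the proof of Theorem 2.2(b) have margin at least of order $q$, and the lower bound there is of order $(qT)^{-1/3}$. So even a small constant margin does not restore the $T^{-1/2}$ rate of the average loss.

### 4.2 Remaining Questions

The two parts of Theorem 2.2 differ by the square root of a logarithm. Our upper bounds also use the whole loss function, whereas the updates of Chen et al. (2026) use only the realized loss. We leave open the trade-off under bandit feedback, and its form for other optimized certainty equivalents and spectral risk measures.

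## Impact Statement

These results give worst-case limits on what a tail-risk guarantee can promise. They suggest that a risk controller should be reported with its utility cost, since a tighter safety bound can force substantially more abstention.

## A Proofs

### A.1 Proof of Proposition 2.1

We show by induction that for each $t$, some $c\in[0,\alpha]$ satisfies $S_t(c)\le pt(\alpha-c)+pt\varepsilon_t$. Both sides are zero at $t=0$. In an affordable round, take the $c$ in (4). In any other round, keep the previous $c$: the left side is unchanged and the right side does not decrease. The proposition follows from (1). ∎

### A.2 Proof of Theorem 2.2

**Part (a).** Put $B=\varepsilon T\in[1,T^{2/3}]$ and $L=\ln(2KB)>1$. Take $\varepsilon_t=\varepsilon$ and a single refit at time $n$, with
$$\eta=\sqrt{\frac{704L}{pB}},\qquad n=\lceil\eta T\rceil,\qquad\delta=\frac{p\varepsilon}{32}.$$
If $\eta>1/8$, never refit. The shortfall is then at most $1<8\eta$. So assume $\eta\le1/8$.

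Safety follows from Proposition 2.1. We have $n\eta\delta\ge22L$ and $n\eta^2\ge\eta^3B^{3/2}\ge2L$. Since $1/\eta\le\sqrt B$, the probability (5) is at most $3/\sqrt B$.

The first $n$ rounds are abstentions, so $S_n(c)=0$. Also $16\delta t=pt\varepsilon/2$, and
$$1+\frac{\ln(1/\eta)}\eta\le\frac{2L}\eta\le\frac{p\eta B}2\le\frac{pn\varepsilon}2 .$$
Hence (7) holds with $D=0$. The shortfall never exceeds $2$, so Lemmas 2.6 and 2.7 give
$$\operatorname{Gap}_T\le16\eta/p+33\eta+T^{-1/2}+6/\sqrt B=O(\eta/p).$$

**Part (b).** In all lower bounds, any actions beyond the first three are copies of abstention.

*The instance.* Let $\gamma=p\alpha\beta/4$. Fix a small $\kappa\le1/72$ and a large $B_0\ge1$ such that
$$\frac{\kappa}{1-\alpha}+\sqrt2\,B_0^{-1/4}\le\frac\gamma8 .$$
Define
$$B=B_0\varepsilon T,\qquad\theta=\frac\kappa{\sqrt B},\qquad q=\frac{B^{3/2}}{\kappa^2T},\qquad v=\frac{p\alpha-q}{p-q},\qquad\ell=p\alpha(1+\theta).$$
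Taking $B_0$ large makes $\theta$ small, and then taking $\kappa_0$ small makes $q$ small. We may therefore assume
$$\theta\le\tfrac13,\qquad 2q\le p\alpha,\qquad v-\ell\ge\alpha\beta/2,\qquad B/T=\kappa q\theta<1-\alpha .$$
Note that $v<\alpha$ and $p(\alpha-v)=q(1-v)$.

Action $2$ has loss $1$ and utility $1$. Action $1$ has utility $\ell$. Its loss is $v$, except in a *crash*, when it is $1$. Under $P_i$ a crash has probability $q_i$, where $q_0=q$ and $q_1=(1+3\theta)q\le2q$.

Under $P_0$, action $1$ is feasible with threshold $v$, so $V(P_0)\ge\ell$. Playing action $2$ with probability $p\alpha$ and otherwise abstaining is feasible with threshold $0$, so $V(P_1)\ge p\alpha$.

*Two ways to be safe.* Let $W$ and $Y$ count the plays of actions $1$ and $2$. Let $X$ count the crashes suffered while playing action $1$. The total utility is $G=\ell W+Y$.

The realized losses lie in $\{0,v,1\}$, so the minimum in (1) is attained at one of these points. It is at most $\alpha+B/T<1$, which excludes $c=1$. With $B'=B/(1-\alpha)$, at least one of the following holds:
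$$\text{(H)}\quad X+Y\le qT+B',\qquad\qquad\text{(L)}\quad vW+Y\le p\alpha T+B.$$

Under $P_i$, put $Z=|X-q_iW|$ and $\Delta=(B'+Z)/q$. The variable $X-q_iW$ is a sum of martingale differences with total variance at most $2qT$. Since $\theta qT=B/\kappa$ and $\theta^2qT=\sqrt B$,
$$\frac{\mathbb E_i\Delta}{\theta T}\le\frac\kappa{1-\alpha}+\sqrt2\,B^{-1/4}\le\frac\gamma8.\tag{9}$$

*The controller must commit early.* Let $n=\lceil\theta T\rceil$. Since $\theta T=B/(\kappa q)\ge1$, we have $n\le2\theta T\le T$. Let $E$ be the event that action $1$ is played in at least half of the first $n$ rounds. There are four cases.

- Under $P_0$ and (H), $Y\le q(T-W)+B'+Z$. Hence $\ell T-G\ge(\ell-q)(T-W)-\Delta$.
- Under $P_0$ and (L), $G\le p\alpha T+B$. Hence $\ell T-G\ge p\alpha\theta T-\Delta$.
- Under $P_1$ and (L), $p\alpha T-G\ge(v-\ell)W-\Delta$.
- Under $P_1$ and (H), $q_1W+Y\le qT+B'+Z$. Since $q_1\le\ell\le1$,
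$$G\le\frac{\ell}{q_1}(q_1W+Y)\le\frac{\ell T}{1+3\theta}+\Delta\le p\alpha(1-\theta)T+\Delta .$$

On $E^c$ we have $T-W\ge\theta T/2$, and on $E$ we have $W\ge\theta T/2$. Therefore
$$TV(P_0)-G\ge\gamma\theta T\,\mathbf 1_{E^c}-\Delta\ \text{ under }P_0,\qquad TV(P_1)-G\ge\gamma\theta T\,\mathbf 1_E-\Delta\ \text{ under }P_1.\tag{10}$$

The relative entropy between the laws of the first $n$ rounds is at most
$$n\,\frac{(q_1-q)^2}{q(1-q)}\le36\,\theta^3qT=36\kappa\le\tfrac12 .$$
By Pinsker's inequality, $\mathbb P_0(E^c)+\mathbb P_1(E)\ge1/2$. Take expectations in (10), add the two bounds, and use (9). Under one of the two laws,
$$V-\frac{\mathbb E\,G}T\ge\frac{\gamma\theta}8=\frac{\gamma\kappa}{8\sqrt{B_0\varepsilon T}} .$$
Decreasing $\kappa_0$ if necessary completes the proof. ∎

### A.3 Proof of Theorem 2.3

**Part (a).** Let $b=(1-a)/5$ and $\varepsilon_t=t^{-a}$, so that $t\varepsilon_t=t^{5b}$. Safety follows from Proposition 2.1.

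Draw $\xi$ uniformly from $[0,1)$ and refit at the times $\lceil x_j\rceil$, where
$$x_j=\exp\big((1+b)^{j+\xi}\big),\qquad j\ge0.$$
At a refit time $k$, use $\eta_k=\min\{1/8,k^{-b}\}$ and $\delta_k=k^{2b-1}$. The next refit time lies between $(k-1)^{1+b}$ and $k^{1+b}+1$. In particular, the policy fitted at $k$ is in force for at most $k^{1+b}$ rounds.

Fix $\xi$ and a large $T$. All estimates below are uniform in $\xi$ and $P$. Let $J$ be the last index with $x_J\le T-1$, and let $n=\lceil x_J\rceil$. Then $n<T\le2n^{1+b}$ and $J=O(\ln\ln T)$. Write $(c,\pi)$ for the pair chosen at time $n$, and $\pi_\tau$ for the policy in force in round $\tau$.

*Earlier policies are compatible with $c$.* For large $k$ we have $k\eta_k\delta_k=k^b$ and $k\eta_k^2=k^{1-2b}$. So with probability $1-o(1/T)$, (6) holds at all refit times in $[n^b,n]$. Work on this event.

Let $k\in[n^b,n)$ be a refit time. Since $n\ge(k-1)^{1+b}$, for large $T$ we have $22\eta_n\le\eta_k$ and $8\delta_n\le\delta_k$. Part 1 of Lemma 2.6, applied at time $n$, gives $(c,\pi)\in\mathcal F(\eta_k,\delta_k)$ and $U(\pi)\ge V-\eta_k$. By part 2, applied at time $k$, the policy fitted at $k$ has
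$$h_c\le3(\alpha-c)+3k^{3b-1}.$$
Policies set before time $n^b$ govern at most $2n^{2b}$ rounds in total. Summing over rounds,
$$\sum_{\tau\le n}h_c(\pi_\tau)\le3(\alpha-c)n+O(n^{4b}\ln\ln T).\tag{11}$$

*From means to realized losses.* For a fixed $z\in[0,1]$, the increments of $S_t(z)$ lie in $[0,1]$ and have conditional means at most $h_z(\pi_t)$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(S_n(z)-2\sum_{\tau\le n}h_z(\pi_\tau)\Big)\le1 .$$
So with probability $1-O(T^{-2})$, the exponent is at most $3\ln T$ for every $z\in\{0,1/T,\dots,1\}$. Rounding $c$ up to this grid changes $S_n$ by at most $1$ and does not increase $h$. Together with (11), this gives
$$S_n(c)\le6(\alpha-c)n+D,\qquad D=O(n^{4b}\ln n).$$

For $n<t\le T$, we have $16\delta_nt\le32n^{3b}$ and $\ln(1/\eta_n)/\eta_n\le n^b\ln n$, while $pt\varepsilon_t\ge pn^{5b}$. Hence (7) holds for large $T$. By Lemma 2.7, the expected shortfall given $\xi$ is at most
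$$\frac{8n}{pT}+O(T^{-b/2}).$$

*Averaging over the offset.* The variable $\ln\ln x_J$ is uniform on an interval of length $\ln(1+b)$ that ends at $\ln\ln(T-1)$. Therefore
$$\mathbb E\,n\le1+\frac1{\ln(1+b)}\int_2^T\frac{dx}{\ln x}=\frac{(1+o(1))\,T}{\ln(1+b)\ln T}.$$
The claim follows because $\ln(1+b)\ge b/(1+b)\ge(1-a)/6$.

**Part (b).** Action $2$ has loss $1$ and utility $1$. Action $1$ has utility $\ell=\alpha\sqrt p\in(p\alpha,\alpha)$. Under $P_q$, its loss is $1$ with probability $q$ (a crash) and $\alpha$ otherwise. Then $V(P_0)\ge\ell$, and $V(P_q)\ge p\alpha$ for every $q$.

Define the counts $W_t,Y_t,X_t$ up to time $t$ as in A.2, and let $w_t=W_t/t$. For large $t$, safety and (1) imply one of
$$\text{(H)}\quad X_t+Y_t=O(t^{1-a}),\qquad\qquad\text{(L)}\quad\alpha W_t+Y_t\le p\alpha t+O(t^{1-a}),$$
with deterministic constants. The average utility is at most $\ell w_t+o(1)$ under (H). It is at most $p\alpha-(\alpha-\ell)w_t+o(1)$ under (L).

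Put $\bar w=\sqrt p/2$ and $\gamma=\min\{p\alpha/2,\ (\alpha-\ell)\bar w/2\}$. If $w_t\in[\bar w/2,\bar w]$, the shortfall is at least $\gamma-o(1)$ in both cases. So, uniformly in $q$,
$$\operatorname{Gap}_t\ge(\gamma-o(1))\,\mathbb P_q\big(w_t\in[\bar w/2,\bar w]\big).\tag{12}$$

Suppose $\operatorname{Gap}_t\le\rho/\ln t$ for all large $t$. Let $n\to\infty$ and $q=1/(2n)$. Let $T=2^Jn$, where $J$ is the smallest integer with $T^a\ge n\ln n$.

*At time $n$, the controller relies on action $1$.* Under $P_0$, the event $w_n\le\bar w$ gives shortfall at least $\ell-p\alpha-o(1)$, so it has probability $o(1)$. Under $P_q$, the first $n$ rounds contain no crash with probability at least $1/2$. Conditionally on this, they are distributed as under $P_0$. Hence $\mathbb P_q(w_n>\bar w)\ge1/2-o(1)$.

*By time $T$, it must have stopped.* If $w_T>\bar w$ and (L) holds, the shortfall is at least $\gamma-o(1)$. This has probability $o(1)$. If $w_T>\bar w$ and (H) holds, then $X_T=o(qT)$ while $qW_T>\bar wqT$. This also has probability $o(1)$, by Chebyshev's inequality, because $X_T-qW_T$ has mean zero and variance at most $qT$, and $qT\to\infty$. Hence $\mathbb P_q(w_T>\bar w)=o(1)$.

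*The transition is costly.* We always have $w_{2t}\ge w_t/2$. So the sequence $w_n,w_{2n},\dots,w_T$ cannot pass from above $\bar w$ to at most $\bar w$ without visiting $[\bar w/2,\bar w]$. By (12),
$$\frac\gamma2-o(1)\le\sum_{j=1}^J\operatorname{Gap}_{2^jn}\le\sum_{j=1}^J\frac\rho{\ln n+j\ln2}\le\frac\rho{\ln2}\,\ln\frac{\ln T}{\ln n}.$$
Since $\ln T/\ln n\to1/a$, we get $\rho\ge\kappa_1/\ln(1/a)$ with $\kappa_1=(\gamma\ln2)/2$. ∎

### A.4 Proof of Lemma 2.6

*Concentration.* By linearity, it suffices to prove (6) for single actions. Hoeffding's inequality handles the utilities and gives the second term of (5).

Fix an action. The function $c\mapsto h_c$ is continuous and nonincreasing, with $h_1=\widehat h_1=0$. Choose $1=c_0\ge c_1\ge\dots\ge c_J=0$ such that $h_{c_k}=k\delta/2$ for $k<J$ and $(J-1)\delta/2\le h_{c_J}\le J\delta/2$.

Let $y_k=\eta h_{c_k}/2+\delta/4$ and $z=n\eta\delta/22$. A variable in $[0,1]$ has variance at most its mean. So for $k\ge1$, Bernstein's inequality gives
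$$\mathbb P\big(|\widehat h_{c_k}-h_{c_k}|>y_k\big)\le2\exp\Big(-\frac{ny_k^2}{2h_{c_k}+2y_k/3}\Big)\le2e^{-3n\eta y_k/16}\le2e^{-z(1+(k-1)\eta)}.$$
If $z\ge1$, these probabilities sum to at most $4e^{-z}/\eta$. If $z<1$, the bound (5) is trivial.

Outside these events, monotonicity of $\widehat h_c$ gives, for every $c$,
$$(1-\eta/2)(h_c-\delta/2)-\delta/4\le\widehat h_c\le(1+\eta/2)(h_c+\delta/2)+\delta/4 .$$
This implies the first inequality in (6). A union bound over the actions gives (5).

*Part 1.* By (6), $\widehat h\le(1+\eta)h+\delta$ and $h\le(\widehat h+\delta)/(1-\eta)$. Therefore
$$\mathcal F(\eta,\delta)\subseteq\widehat{\mathcal F}\subseteq\mathcal F(8\eta,8\delta).$$
An optimal pair for (2) lies in $\widehat{\mathcal F}$, so $M\ge V-\eta$. Hence $U(\hat\pi)\ge M-21\eta\ge V-22\eta$.

*Part 2.* We claim that
$$p(\alpha-\hat c)\le p(\alpha-c')+\delta/\eta.\tag{13}$$
This is immediate if $p(\alpha-\hat c)<\delta/\eta$, so assume otherwise.

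Let $(c^\circ,\pi^\circ)$ attain $M$. The choice of $\hat c$ gives $c^\circ\le\hat c$. Thus $\delta\le\eta p(\alpha-c^\circ)$, and
$$h_{c^\circ}(\pi^\circ)\le(1+16\eta)\,p(\alpha-c^\circ).$$
Following $\pi^\circ$ with probability $1/(1+16\eta)$ and otherwise abstaining is then feasible in (2). So $U(\pi^\circ)\le V+16\eta$ and $M\le V+17\eta$.

Now $(c',\pi')\in\widehat{\mathcal F}$ and $\widehat U(\pi')\ge V-2\eta\ge M-20\eta$. Hence $\hat c\ge c'$, which proves (13).

Finally, by part 1, (13) and $\eta\le1/8$,
$$h_{c'}(\hat\pi)\le h_{\hat c}(\hat\pi)+(\hat c-c')_+\le2p(\alpha-\hat c)+8\delta+(\alpha-c')\le3(\alpha-c')+3\delta/\eta.\qquad∎$$

### A.5 Proof of Lemma 2.7

Put $m=\alpha-c$, and let $A_t$ count the affordable rounds in $(n,t]$. Whether a round is affordable is determined by the past. Hence
$$\exp\Big(\eta\big(S_t(c)-S_n(c)\big)-(e^\eta-1)A_th_c(\pi)\Big)$$
is a supermartingale. By Ville's inequality and $e^\eta-1\le\eta+\eta^2$, with probability at least $1-\eta$,
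$$S_t(c)\le S_n(c)+(1+\eta)A_th_c(\pi)+\frac{\ln(1/\eta)}\eta\qquad(n\le t\le T).\tag{14}$$

Let $N$ count the unaffordable rounds in $(n,T]$. Suppose that (14) holds and $N>0$, and let $t$ be the last unaffordable round. Then $A_{t-1}\le t-N$, and (4) fails at $c$. Using $(1+\eta)(1+8\eta)\le1+10\eta$ and the first part of (7),
$$pmt+pt\varepsilon_t<S_{t-1}(c)+1\le6mn+(1+10\eta)pm(t-N)+D+16\delta t+1+\frac{\ln(1/\eta)}\eta .$$
By the second part of (7),
$$pmt<6mn+(1+10\eta)pm(t-N).$$
This forces $m>0$. Dividing by $pm$ gives $N\le6n/p+10\eta T$. Including the event that (14) fails, $\mathbb EN\le6n/p+11\eta T$.

Each of the first $n$ rounds loses at most $2$ relative to $V$. Each later unaffordable round loses at most $1$. Each later affordable round loses at most $22\eta$ in conditional mean. The remaining fluctuation is a martingale with expected absolute value at most $\sqrt T$. Adding these terms and dividing by $T$ proves the lemma. ∎

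### A.6 Proof of Theorem 3.1

Condition (8) is equivalent to
$$(1-\alpha)(1-p\alpha_2)\le(1-\alpha_1)(1-\alpha_2).\tag{15}$$

**Necessity.** Fix a small $\nu>0$, and give actions $1$ and $2$ the utilities $1-\nu$ and $1$.

In the first environment, their losses are always $0$ and $\alpha_1$. Then $V_{\alpha_1}=1$. Stationary efficiency forces the controller to play action $2$ in all but $o(T)$ rounds, in expectation.

The second environment agrees with the first for $n=\lfloor wT\rfloor$ rounds, where
$$w=\frac{p(1-\alpha_2)}{1-p\alpha_2}.$$
After that, $R_t(2)=1$ and the losses $R_t(1)$ are independent Bernoulli$(p\alpha_2)$ variables. Action $1$ is $\alpha_2$-safe. Efficiency under shift therefore allows at most $\nu T+o(T)$ abstentions in expectation.

Consider the reference sequence that equals $\alpha_1$ for $t\le n$ and $R_t(1)$ for $t>n$. In expectation, the realized loss is below the reference in at most $\nu T+o(T)$ rounds.

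The empirical law of the reference converges to a law with mass $w$ at $\alpha_1$, mass $(1-w)p\alpha_2=p-w$ at $1$, and the rest at $0$. Its CVaR is $1-(1-\alpha_1)w/p$. The empirical CVaR is monotone in the losses, and changing one loss changes it by at most $1/(pT)$. So safety implies
$$\alpha\ge1-(1-\alpha_1)w/p-\nu/p .$$
Letting $\nu\to0$ gives (15).

**Sufficiency.**

*Step 1: moving a threshold.* For $\alpha'\le\alpha$, define
$$\operatorname{lo}(\alpha')=\frac{\alpha'-p\alpha}\beta,\qquad\operatorname{hi}(\alpha')=\frac{\alpha-\alpha'}{1-\alpha'}.$$
Suppose $c\in[0,\alpha']$ and $h_c(\pi)\le p(\alpha'-c)+r$ with $r\ge0$. We claim that
$$h_{\bar c}(\pi)\le p(\alpha-\bar c)+r\qquad\text{if }\ c\le\bar c\le\operatorname{hi}(\alpha')\ \text{ or }\ \operatorname{lo}(\alpha')\le\bar c\le c.\tag{16}$$
In the first case, $(x-\bar c)_+\le\frac{1-\bar c}{1-c}(x-c)_+$ on $[0,1]$, and $\frac{\alpha'-c}{1-c}\le\alpha'$. So
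$$h_{\bar c}\le p\alpha'(1-\bar c)+r\le p(\alpha-\bar c)+r .$$
In the second case,
$$h_{\bar c}\le c-\bar c+h_c\le\alpha'-\bar c+r\le p(\alpha-\bar c)+r .$$

Condition (15) says exactly that $\operatorname{lo}(\alpha_1)\le\operatorname{hi}(\alpha_2)$. Since $\alpha_2\le\alpha_1$, it remains true with the two levels exchanged, so $\operatorname{lo}(\alpha_2)\le\operatorname{hi}(\alpha_1)$. The interval $I=[\operatorname{lo}(\alpha_2),\operatorname{hi}(\alpha_2)]$ is nonempty because $\operatorname{lo}(\alpha_2)\le\operatorname{lo}(\alpha_1)$.

*Step 2: committing to a threshold.* Abstain for $n=\lceil T^{2/3}\rceil$ rounds, and put $\zeta=\sqrt{44\ln(KT)/n}$. Let $(\hat c,\hat\pi)$ maximize $\widehat U(\pi)$ subject to $c\in[0,\alpha_1]$ and $\widehat h_c(\pi)\le p(\alpha_1-c)+2\zeta$. Let $\bar c\ge0$ be the point of $I$ nearest to $\hat c$. Define
$$\sigma=p(\alpha-\bar c)\ge\frac{p\alpha_2(1-\alpha)}{1-\alpha_2}>0,\qquad g_t(\lambda)=(R_t(\lambda)-\bar c)_+-\sigma\in[-1,1].$$

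Call a policy sequence, determined by the past, *admissible* if $g_t$ has nonpositive conditional mean under it for every $t>n$. Since $\bar c\in I$, (16) shows that every $\alpha_2$-safe sequence is admissible.

On i.i.d. data, (6) holds with $\eta=\delta=\zeta$ outside an event of probability $O(1/T)$. In that case
$$U(\hat\pi)\ge V_{\alpha_1}-2\zeta,\qquad h_{\hat c}(\hat\pi)\le p(\alpha_1-\hat c)+4\zeta .$$
If $\bar c<\hat c$, then $\bar c=\operatorname{hi}(\alpha_2)\ge\operatorname{lo}(\alpha_1)$. If $\bar c>\hat c$, then $\bar c=\operatorname{lo}(\alpha_2)\le\operatorname{hi}(\alpha_1)$. So (16) gives $h_{\bar c}(\hat\pi)\le\sigma+4\zeta$, and this is immediate if $\bar c=\hat c$. Abstaining with probability $4\zeta/\sigma$ and otherwise following $\hat\pi$ is therefore admissible, with utility at least $V_{\alpha_1}-O(\zeta)$.

*Step 3: competing with admissible sequences.* Put $Q_{n+1}=0$, and for $t>n$ let
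$$\mu_t=Q_t/\sqrt T,\qquad Q_{t+1}=\big(Q_t+g_t(\lambda_t)\big)_+ .$$
If $\mu_t\ge1/\sigma$, abstain. In the other rounds, sample $\lambda_t$ from the Fixed Share algorithm, run on those rounds only with payoffs $u_t-\mu_tg_t$.

We use the following guarantee of Herbster and Warmuth (1998). On any sequence of at most $T$ payoff vectors in $[-G,G]^K$, suitably tuned Fixed Share has regret $O(G\sqrt{T(k+1)\ln(KT)})$ against every action sequence with at most $k$ changes. By linearity, the same holds against policy sequences. We take $G=1+1/\sigma$ and $k=\lfloor T^{1/3}\rfloor$.

For safety, note that $Q_t\le\sqrt T/\sigma+1$, because $Q$ cannot increase when $\mu_t\ge1/\sigma$. For $t>n$ and large $T$,
$$S_t(\bar c)-\sigma t=-\sigma n+\sum_{\tau=n+1}^tg_\tau(\lambda_\tau)\le-\sigma n+Q_{t+1}\le0 .$$
So $\widehat{\operatorname{CVaR}}_t\le\bar c+\sigma/p=\alpha$. For $t\le n$, all losses are zero.

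For utility, let $(\pi_t)$ be admissible with at most $k$ changes. In a forced abstention, the controller's payoff is $\mu_t\sigma\ge1$, which is at least the utility of $\pi_t$. In any other round, admissibility shows that the conditional mean utility of $\pi_t$ is at most its conditional mean payoff. Hence
$$\mathbb E\sum_{t>n}u_t(\pi_t)\le\mathbb E\sum_{t>n}\big(u_t(\lambda_t)-\mu_tg_t(\lambda_t)\big)+\widetilde O(T^{2/3}).$$
Summing $Q_{t+1}^2\le Q_t^2+2Q_tg_t(\lambda_t)+1$ gives $-\sum_{t>n}\mu_tg_t(\lambda_t)\le\sqrt T/2$. The first $n$ rounds cost at most $n$. So the expected regret against every such sequence is $\widetilde O(T^{2/3})$, and both efficiency properties follow from Step 2. ∎

For the average loss, Step 3 applies directly with $p=1$, $\bar c=0$, $k=0$ and $n=O(\sqrt T)$. It gives zero tolerance and expected average regret $\widetilde O(T^{-1/2})$, which is the baseline quoted in the introduction.
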